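# Exact Tensor Factorization When Almost All Slabs Are Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the factorization of an $I\times J\times K$ tensor of rank $R$ after an adversary has replaced almost all of its $I$ slabs. Earlier work shows that the loading factors are identifiable when somewhat more than half of the slabs are clean. At high rank, known methods for a smaller clean fraction $\alpha$ have a running time whose exponent grows as $\alpha$ shrinks. We prove that any inverse-polynomial clean fraction allows exact recovery in polynomial time. The result holds for generic loadings up to rank $JK/10$, which is within a constant factor of the identifiability limit, given polynomially many slabs whose scores follow an unknown log-concave distribution. The algorithm returns at most $1/\alpha+1$ factorizations, one of which is the true one. It returns only the true one when at least $(I+R)/2$ slabs are clean. The corresponding guarantee for low-rank matrices is ruled out for statistical query algorithms. Tensors behave differently because $t$ arbitrary extra dimensions in the span of the slabs can hide only $O(t^2)$ components, as long as $t$ is small.

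## 1. Introduction

Parallel factor analysis (PARAFAC) writes a three-way array as a sum of $R$ rank-one terms. The terms are essentially unique under mild conditions [2], and for clean data they can often be computed in polynomial time. This is known for loadings of full column rank [3], under Kruskal's condition [4], and for generic $J\times J$ slabs up to rank $(2-\epsilon)J$ [5]. With at least $R$ slabs of size $J\times K$, the rank can be of order $JK$ [6], [7]. The best published bound is about $JK/2$, while identifiability ends at $(J-1)(K-1)$ [8].

In applications a slab is usually one measurement, such as a fluorescence sample or the covariance of one speech frame, and errors tend to spoil whole slabs. Fu, Huang, Ma, Sidiropoulos and Bro [1] formulated this as a group-sparse fitting problem. They proved identifiability for ranks $R\le J+K-2$ when somewhat more than half of the slabs are clean. They also proposed a reweighting algorithm, which gave good estimates even with 11 outlying slabs out of 20, but which has no recovery guarantee. This leaves open how many outlying slabs an efficient method can withstand.

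Two approaches are available. The first guesses a set of clean slabs and factors it. This works when a bounded number of slabs suffices, as in [3], [5]. However, a parameter count shows that at least $R/\min\{J,K\}$ slabs are needed, so the cost is exponential at rank of order $JK$.

The second approach recovers the span of the clean slabs and then factors it. The methods in [9], [10] need outliers in general position. For arbitrary outliers one uses list-decodable subspace recovery [11]–[14]. The algorithms in [12], [14] run in fixed polynomial time, but their error is polynomial in $1/\alpha$ and does not tend to zero. The algorithm of Ivkov and Kothari [13] reaches any accuracy, with an exponent polynomial in $1/\alpha$.

For general subspaces a growing exponent appears unavoidable. Suppose that a statistical query algorithm must tell a Gaussian in $\mathbb R^d$ from a distribution with mass $\alpha$ on a hyperplane. Then it needs either $2^{d^{\Omega(1)}}$ queries or tolerance $d^{-g(\alpha)}$, where $g(\alpha)\to\infty$ as $\alpha\to0$ [15].

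**Contributions:** We show that PARAFAC is not subject to this obstruction. For square slabs, a single polynomial running time covers every $\alpha\ge1/J$, and every $\alpha\ge J^{-\gamma}$ is handled in polynomial time for fixed $\gamma$. Recovery is exact and needs no incoherence or conditioning assumption. The adversary sees the whole tensor before choosing which slabs to replace. To our knowledge, no polynomial-time guarantee against arbitrary outliers was known at rank of order $JK$ for any $\alpha$ tending to zero.

The method has two parts. A statistical step finds a subspace that contains the clean slabs and has only a few extra dimensions. An algebraic step removes the extra dimensions, which is the task that is hard for matrices.

The statistical step adapts the multifilter of [16] and its covariance version [14], the closest earlier algorithm. It uses the sum-of-squares treatment of Poincaré inequalities from [17], rounding by reweighting as in [18], and the optimality condition for mixture likelihoods [19]. The algebraic step uses the dual of the lowest-degree construction in [20], together with the adjoint-algebra technique of [21]. Its analysis under adversarial extra dimensions is the main new ingredient.

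*Notation:* $X_i\in\mathbb R^{J\times K}$ is the $i$th horizontal slab, and we assume $J\le K$. The rows of $A$ are $a_i$, and the columns of $B$ and $C$ are $b_r$ and $c_r$. The symbols $\otimes$, $\wedge$ and $\dagger$ denote the tensor product, the exterior product and the pseudo-inverse. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_{\rm op}$ is the spectral norm. We write $\operatorname{avg}_S$ for the average over $i\in S$.

## 2. Preliminaries on PARAFAC and Sums of Squares

A clean slab has the form
$$X_i=B\operatorname{Diag}(a_i)C^T=\sum_{r=1}^R a_{ir}G_r,\qquad G_r=b_rc_r^T .$$
It lies in $\mathcal L=\operatorname{span}\{G_1,\dots,G_R\}$. We use the following condition in place of Kruskal's.

Let $1\le s\le J-2$. Call $(B,C)$ **$s$-separated** if two requirements hold. First, every set of at most $s+1$ columns of $B$, or of $C$, is linearly independent. Second, for every subspace $\mathcal Y\subset\mathbb R^J$ of dimension at most $s$ and all $u_1,\dots,u_R\in\mathbb R^J$,
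$$\sum_r(\bar u_r\wedge\bar b_r)\otimes c_r=0\quad\Longrightarrow\quad \bar u_r\wedge\bar b_r=0\ \text{ for all } r, \tag{1}$$
where bars denote images in $\mathbb R^J/\mathcal Y$.

**Claim 1.** *Let $100\le J\le K$ and $s=\lfloor J/100\rfloor$. If $R\le JK/10$, almost every pair $(B,C)$ is $s$-separated. If $R\le J^2/20$, the pair $(B,B)$ is $s$-separated for almost every $B$.*

The proof is in Appendix A.

**Lemma 1.** *Let $(B,C)$ be $s$-separated. A subspace of dimension $d\le s$ contains at most $d$ columns of $B$. If $\sum_r\lambda_rG_r$ has rank $d\le s$, then at most $d$ of the $\lambda_r$ are nonzero. In particular, the $G_r$ are linearly independent, and their multiples are the only rank-one matrices in $\mathcal L$.*

*Proof:* The first statement is immediate. For the second, let $\mathcal Y$ be the column space of the sum, so that $\sum_r\lambda_r\bar b_r\otimes c_r=0$. Taking $u_r=\lambda_ru$ in (1) gives $\lambda_r\bar u\wedge\bar b_r=0$ for every $u$. The quotient has dimension at least two, so $\lambda_r\ne0$ forces $b_r\in\mathcal Y$. $\square$

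For real polynomials, $f\preceq g$ means that $g-f$ is a sum of squares (SoS). We use these standard rules.

- A nonnegative quadratic form, or a nonnegative form in two variables, is SoS after polynomials are substituted for its variables.
- A form in two variables that is nonnegative on the positive quadrant is SoS after SoS polynomials are substituted.
- If $0\preceq f\preceq g$, then $f^k\preceq g^k$.
- Expectations of SoS polynomials of bounded degree are SoS.

## 3. A Closer Look at Two Kinds of Outliers

Two applications discussed in [1] show why a subspace that is only slightly larger than $\mathcal L$ can be hard to use.

### 3.1 Blind Speech Separation

Here $C=B$ is the mixing matrix. If sources 1 and 2 are correlated in some frames, the corresponding slabs gain a multiple of $b_1b_2^T+b_2b_1^T$. The span of the slabs then contains $(b_1+\tau b_2)(b_1+\tau b_2)^T$ for every $\tau$. One extra dimension has hidden two components, and these can be recovered only by returning to individual slabs.

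### 3.2 Fluorescence Spectroscopy

Suppose that the outlying samples are wrong only at the last excitation wavelength. The span of the slabs can then be $\mathcal L+\{ge_K^T:g\in\mathbb R^J\}$, which does not depend on the last row of $C$. Thus $J$ extra dimensions can hide all $R$ components, even when $R$ is of order $JK$. The statistical step must therefore leave far fewer than $J$ extra dimensions.

## 4. Problem Formulation

We use the corruption model of [1]:
$$X_i=\begin{cases}B\operatorname{Diag}(a_i)C^T,& i\in\mathcal N_c,\\ B\operatorname{Diag}(a_i)C^T+O_i,& i\notin\mathcal N_c,\end{cases}\qquad |\mathcal N_c|\ge\alpha I. \tag{2}$$
The clean set $\mathcal N_c$ and the matrices $O_i$ may depend arbitrarily on $(A,B,C)$. The outliers can imitate other PARAFAC models, so a list of about $1/\alpha$ answers is necessary in general.

The scores $a_1,\dots,a_I$ are drawn independently from an unknown log-concave density on $\mathbb R^R$. Examples include every nondegenerate Gaussian, the uniform density on a convex body, and the exponential scores simulated in [1]. We count exact real operations, including eigendecompositions and Gaussian draws.

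**Theorem 1.** *There is an absolute constant $c_0$ with the following property. For every $\gamma\ge1$ there are a number $J_0$ and a randomized algorithm running in time $(IJK)^{O_\gamma(1)}$ such that the following holds. Suppose that*
$$J_0\le J\le K\le J^\gamma,\qquad J^{-\gamma}\le\alpha\le1,\qquad I\ge K^{c_0\gamma}.$$
*Let $(B,C)$ be $\lfloor J/100\rfloor$-separated, as almost every pair with $R\le JK/10$ is.*

*Then, with probability at least $1-e^{-J}$ over $A$, the algorithm succeeds on every tensor of the form (2). That is, given the slabs, $R$ and $\alpha$, it almost surely returns at most $1/\alpha+1$ pairs, one of which equals $(B,C)$ up to a common column permutation and column scaling. If $\alpha I\ge(I+R)/2$, it returns only this pair.*

The scores of the clean slabs then follow by solving linear systems.

## 5. Basic Algorithmic Framework

Let $k$ be the smallest power of two with $k\ge490\gamma$, and set
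$$\theta=J^{1/70},\qquad\beta=\alpha^2/8,\qquad M=2\theta^4R/\beta,\qquad\delta=\beta/(3M).$$
From now on $J$ is large in terms of $\gamma$. Since $R\le JK\le J^{2\gamma}$,
$$\theta^k\ge J^{7\gamma}\ge1/\delta\ge16/\beta. \tag{3}$$

### 5.1 Finding a Slightly Larger Subspace

We first need to find directions along which a small unknown subset of the data is unusually large.

**Lemma 2.** *Let $q\in\{k,2k\}$. From vectors $z_i\in\mathbb R^D$, $i\in S$, of polynomially bounded norm, one can compute in polynomial time a list $\operatorname{Dir}_q(\{z_i\})$ of unit vectors with the following property.*

*Let $H\subset S$ have $|H|\ge\beta|S|$, and put $y(u)=\operatorname{avg}_H\langle u,z_i\rangle^2$. Suppose that, for some $\Lambda>0$ and $\sigma\ge0$,*
$$\operatorname{avg}_H\langle u,z_i\rangle^{2q}\preceq(\Lambda y(u))^q+(\sigma\|u\|^2)^q. \tag{4}$$
*Suppose also that some unit vector $u^*$ has $\langle u^*,z_i\rangle^2\ge\eta$ on at least half of $H$, where $\eta\ge\theta(1+\sigma)$. Then some listed $u$ has $y(u)\ge\eta/(\theta\Lambda)$.*

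*Proof:* Consider the linear functionals $\tilde E$ on forms of degree $2q$ in $u$ that are nonnegative on squares and satisfy $\tilde E\|u\|^{2q}=1$. They form a spectrahedron of polynomial size, which contains evaluation at every unit vector. Put
$$f_i=1+\tilde E\langle u,z_i\rangle^{2q}\in[1,\Gamma],\qquad\Gamma=1+\max_i\|z_i\|^{2q}.$$
Using the ellipsoid method, maximize the concave function $\operatorname{avg}_S\log f_i$ to within $1/(4\Gamma^2)$. For all $0\le j<q$ and $i_1,\dots,i_j\in S$, list an orthonormal eigenbasis of the positive semidefinite matrix
$$\tilde E\Big[\|u\|^{2(q-j-1)}\prod_{l=1}^j\langle u,z_{i_l}\rangle^2\;uu^T\Big]. \tag{5}$$

Let $g_i=1+\langle u^*,z_i\rangle^{2q}$. We have $\operatorname{avg}_S(g_i/f_i)\le2$. Otherwise, mix evaluation at $u^*$ into $\tilde E$ with weight $\epsilon=1/(2\Gamma^2)$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, the objective would rise by more than $\epsilon-\epsilon^2\Gamma^2=1/(4\Gamma^2)$.

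On the given half $H'$ of $H$ we therefore have $\sum_{H'}1/f_i\le2|S|\eta^{-q}$. The Cauchy–Schwarz inequality and (3) give
$$\operatorname{avg}_Hf_i\ge\beta\eta^q/8\ge2(\eta/\theta)^q.$$
By (4), the same average is at most $1+\sigma^q+\Lambda^q\tilde Ey^q$. Hence $\tilde Ey^q\ge(\eta/(\theta\Lambda))^q$.

Let $y_{\max}$ be the largest value of $y$ on the list, and let $e_j=\tilde E[y^j\|u\|^{2(q-j)}]$. The inner product of (5) with the matrix of $y$ is at most $y_{\max}$ times the trace of (5). Averaging over $i_1,\dots,i_j\in H$ gives $e_{j+1}\le y_{\max}e_j$. Since $e_0=1$, we obtain $\tilde Ey^q\le y_{\max}^q$. $\square$

The lemma drives the following search, which starts from $S=\{1,\dots,I\}$.

> **Algorithm 1: Explore$(S)$**
>
> 1. If $|S|<\beta I$, or all slabs in $S$ vanish, return. Let $\mathcal V_S=\operatorname{span}\{X_i:i\in S\}$. Choose linear coordinates on $\mathcal V_S$ in which the slabs become vectors $x_i$ with $\operatorname{avg}_Sx_ix_i^T=\mathrm{Id}$.
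> 2. *(Trim)* If some $\|x_i\|^2>M$, delete that index from $S$ and go to Step 1.
> 3. Record $\mathcal V_S$.
> 4. *(Zoom)* For each $u\in\operatorname{Dir}_{2k}(\{x_i\})$, call Explore on $\{i\in S:|\langle u,x_i\rangle|\ge\theta\}$.
> 5. *(Split)* Regard $z_i=x_ix_i^T-\mathrm{Id}$ as vectors in the space of symmetric matrices. For $Q\in\operatorname{Dir}_k(\{z_i\})$ and $\tau\in\mathbb R$, let $S_-,S_0,S_+$ be the indices with $\langle Q,z_i\rangle$ below, inside and above $[\tau,\tau+4\theta^{14}]$. Call $(Q,\tau)$ admissible if $\min\{|S_-|,|S_+|\}\ge\max\{|S_0|,\delta I\}$. If an admissible pair exists, choose one and call Explore on $S_-\cup S_0$ and on $S_0\cup S_+$.

**Claim 2.** *Algorithm 1 runs in polynomial time. Under the assumptions of Theorem 1, with probability at least $1-e^{-J}$ over $A$, it records on every tensor (2) a subspace $\mathcal V\supset\mathcal L$ with $\dim\mathcal V\le R+\theta^{32}$.*

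The proof is in Appendix B.

### 5.2 Removing the Extra Dimensions

For a space $\mathcal V$ of $J\times K$ matrices, let $\mathcal V^{(1)}$ consist of the tensors in $\mathbb R^J\otimes\mathcal V$ that are symmetric in their first two modes. Let $\mathcal W\subset\mathcal V$ be the smallest subspace with $\mathcal V^{(1)}\subset\mathbb R^J\otimes\mathcal W$. Define the algebra
$$\mathcal E=\{Z\in\operatorname{End}(\mathcal W):(\mathrm{Id}\otimes Z)\mathcal V^{(1)}\subset\mathcal V^{(1)}\}.$$
All three spaces are computed by linear algebra.

> **Algorithm 2: Extract$(\mathcal V)$**
>
> 1. Draw a standard Gaussian element $Z$ of $\mathcal E$.
> 2. Accept each real, algebraically simple eigenvalue of $Z$ whose eigenvector is a rank-one matrix $bc^T$ that spans $\mathcal V\cap\{bx^T:x\in\mathbb R^K\}$. Let $\Pi_1,\Pi_2,\dots$ be the corresponding spectral projections, and let $\Theta=\mathrm{Id}-\sum_l\Pi_l$.
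> 3. For each pair of slabs $X_i,X_{i'}\in\mathcal W$, collect the nonzero matrices $\Pi_l(X_i)$. Add the rank-one terms obtained by expanding the columns of $\Theta(X_i)$ in the eigenvectors of $\Theta(X_{i'})\Theta(X_i)^\dagger$ with nonzero eigenvalue.
> 4. Whenever this produces exactly $R$ linearly independent real rank-one matrices, output them as a candidate.

**Claim 3.** *Let $t\ge1$ be an integer and let $(B,C)$ be $8t^2$-separated. Suppose that the data contain two clean slabs $i,i'$ whose scores are all nonzero and whose ratios $a_{i'r}/a_{ir}$ are distinct. Then, for every $\mathcal V\supset\mathcal L$ with $\dim\mathcal V\le R+t$, Algorithm 2 almost surely outputs $\{G_1,\dots,G_R\}$, up to scaling, among at most $I^2$ candidates.*

The proof is in Appendix C. It shows that Step 2 finds all but $8t^2$ components, whatever the extra dimensions are. The rest are few enough to be read from two slabs.

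### 5.3 Selecting the Final List

*Proof of Theorem 1:* Run Algorithm 1, and apply Algorithm 2 to each recorded subspace. For $t=\lfloor\theta^{32}\rfloor$ we have $8t^2\le8J^{64/70}\le\lfloor J/100\rfloor$. Almost surely, every two rows of $A$ satisfy the hypothesis of Claim 3, and every $R$ rows are linearly independent. By Claims 2 and 3, the true factorization is among polynomially many candidates.

Scan the candidates in any order. Keep a candidate as the $j$th list entry if its span differs from all spans kept so far, and contains at least $\alpha I-(j-1)(R-1)$ slabs lying in none of them.

An $R$-dimensional subspace other than $\mathcal L$ contains at most $R-1$ clean slabs. Hence some candidate with span $\mathcal L$ is kept. By Lemma 1, it is the true factorization.

If the list reaches length $\ell$, then
$$\ell\alpha I-\binom\ell2(R-1)\le I.$$
For $\ell=\lfloor1/\alpha\rfloor+2$ this gives $\alpha I<5R/\alpha^2$, contrary to $I\ge K^{c_0\gamma}$. For $\ell=2$ it gives $\alpha I<(I+R)/2$. $\square$

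**Remark 1.** Theorem 1 concerns polynomial-time solvability with noiseless clean slabs. The constants $c_0$ and $J_0$ and the exponent of the running time are very large, and we do not propose the algorithm as a practical replacement for that of [1].

## 6. Extension: Symmetric Slabs, Unstructured Outliers and Several Models

*Symmetric slabs.* By Claim 1, Theorem 1 applies to $X_i=B\operatorname{Diag}(a_i)B^T$ for almost every $B$ with $R\le J^2/20$. This is the speech model of Section 3.1, with quadratically more sources than sensors.

*Unstructured outliers.* Suppose that no $R$-dimensional subspace contains $\alpha I/2$ outlying slabs. A false span then contains fewer than $\alpha I/2+R$ slabs, which is below every threshold used in Section 5.3. The output is therefore the true factorization alone, even for $\alpha=J^{-\gamma}$. The hypothesis holds almost surely if the $O_i$ have a joint density given the clean tensor and $\mathcal N_c$.

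*Several models.* Suppose that the slabs come from up to $J^\gamma$ different PARAFAC models of rank $R$, together with arbitrary outliers. If each model satisfies the assumptions of Theorem 1 and contributes at least $\alpha I$ slabs, a union bound shows that the list contains all of them with probability at least $1-J^\gamma e^{-J}$.

## 7. Conclusion

We have shown that generic PARAFAC loadings of rank up to $JK/10$ can be recovered exactly, in polynomial time, from an inverse-polynomial fraction of clean slabs with log-concave scores. The proof combines a subspace estimate that allows a few extra dimensions with an algebraic argument that confines their effect to a few components. Stability under noise in the clean slabs and the smallest sufficient number of slabs remain open.

## Appendix

### A. Proof of Claim 1

Almost every matrix has full Kruskal rank, so only (1) needs proof. We first treat matrices $B'\in\mathbb R^{J'\times R}$ and $C'\in\mathbb R^{K'\times R}$ with
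$$3s\le J',\qquad K'>J'+\frac{2R}{J'-s}+4s+2. \tag{6}$$
Fix $B'$ of full Kruskal rank. Suppose that $C'$ also has full Kruskal rank and that (1) fails for some $\mathcal Y$ and some bivectors $\omega_r=\bar u_r\wedge\bar b_r$. Write $\mathcal Q=\mathbb R^{J'}/\mathcal Y$, $\Omega=\operatorname{span}\{\omega_r\}$ and $\rho=\dim\Omega$.

*A lower bound on $\rho$.* More than $K'$ of the $\omega_r$ are nonzero, since otherwise the corresponding $c_r$ would be independent. The corresponding $\bar b_r$ therefore span $\mathcal Q$. On the other hand, $\Omega$ has a basis of $\rho$ decomposable bivectors, so $\Omega\subset\wedge^2\mathcal U$ for some $\mathcal U$ of dimension at most $2\rho$. Each $\omega_r\ne0$ forces $\bar b_r\in\mathcal U$. Hence $2\rho\ge J'-s$, and so $sJ'\le3s\rho$.

*A bound on the possible $\omega_r$.* We show that
$$\sum_r\dim\big(\Omega\cap(\bar b_r\wedge\mathcal Q)\big)\le\rho\Big(\frac{2R}{J'-s}+2+s\Big). \tag{7}$$
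Any $J'$ of the $\bar b_r$ contain a basis of $\mathcal Q$. Remove such bases until fewer than $J'$ indices remain. All but at most $s$ of the remaining vectors form an independent set. This partitions the indices into at most $R/(J'-s)+1$ independent groups and at most $s$ leftovers.

For one group, choose an inner product on $\mathcal Q$ that makes the group orthonormal. The orthogonal projectors $P_r$ onto $\bar b_r\wedge\mathcal Q$ sum to at most $2\,\mathrm{Id}$. The group therefore contributes at most $\sum_r\operatorname{tr}(P_\Omega P_r)\le2\rho$ to (7). Each leftover contributes at most $\rho$. This proves (7).

*Counting dimensions.* Fix $\dim\mathcal Y$, $\rho$, and the indices of a basis of $\Omega$ among the $\omega_r$. The violating tuples $(\mathcal Y,(\omega_r),C')$ form a semialgebraic set. Choosing $\mathcal Y$ takes at most $sJ'$ parameters, and choosing the basis takes at most $\rho J'$. The other $\omega_r$ take at most the right side of (7). Each row of $C'$ is a linear relation among the $\omega_r$, so $C'$ takes $K'(R-\rho)$ parameters. The total is at most
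$$K'R-\rho\Big(K'-J'-\frac{2R}{J'-s}-4s-2\Big)<K'R.$$
The violating $C'$ thus form a null set. By Fubini's theorem, (1) holds for almost every $(B',C')$.

*The stated formats.* For $R\le JK/10$, take $J'=\lfloor J/2\rfloor$ and $K'=K$. Then $2R/(J'-s)\le0.42K$ and $J'+4s+2\le0.56K$, so (6) holds. For almost every $(B,C)$, every $J'$-row submatrix of $B$ therefore satisfies (1) together with $C$.

Suppose that $(B,C)$ violated (1), with $\bar u_r\wedge\bar b_r\ne0$. Some projection onto $J'$ coordinates is injective on $\mathcal Y+\operatorname{span}\{u_r,b_r\}$. It carries the violation to that submatrix, a contradiction.

For $C=B$ and $R\le J^2/20$, take $J'=\lfloor J/4\rfloor$ and $K'=J-J'$. Now $2R/(J'-s)\le0.435J$ and $J'+4s+2\le0.31J$, so (6) holds again. Argue in the same way, and also project the third mode onto the complementary $K'$ coordinates. The two submatrices have disjoint rows, so they vary independently. $\square$

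### B. Proof of Claim 2

We use four published facts. In the first three, $\nu$ has a log-concave density on $\mathbb R^R$. The constants $c_1,c_2>0$ are absolute.

1. If $\ell$ is linear and $\mathbb E_\nu\ell^2=1$, then $\nu(|\ell|\le\epsilon)\le c_1\epsilon$ [22].
2. If $\mathbb E_\nu\|\xi\|^2=R$, then $\nu(\|\xi\|>\theta\sqrt R)\le c_1e^{-c_2\theta}$ [23].
3. If the covariance of $\nu$ is at most $\mathrm{Id}$, then $\operatorname{Var}_\nu g\le\kappa\,\mathbb E_\nu\|\nabla g\|^2$ for smooth $g$, where $\kappa=c_1\log(2R)$ [24]. We may assume $\kappa\ge1$.
4. Given $I$ independent samples and a class of VC dimension $d$, with probability at least $1-e^{-J}$ all empirical frequencies are within $c_1\sqrt{(d+J)/I}$ of the true probabilities [25].

#### B.1 A regular subset of the clean slabs

The adversary selects the clean set, so its scores need not resemble a log-concave sample. We pass to a subset that does.

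**Lemma 3.** *With probability at least $1-e^{-J}$, every set $\mathcal N_c$ of at least $\alpha I$ indices contains a set $\mathcal H$ with $|\mathcal H|\ge2\beta I$ for which the following hold, after an invertible linear change of variables $a_i\mapsto\xi_i$.*

- *(H1) $\|\xi_i\|^2\le\theta^2R$ for all $i\in\mathcal H$.*
- *(H2) For every $v$, at most $2\theta^{-1/3}|\mathcal H|$ indices in $\mathcal H$ have $|\langle v,\xi_i\rangle|<\|v\|/\theta$.*
- *(H3) As polynomials in a symmetric matrix $P$, $\operatorname{avg}_{\mathcal H}\langle P,\xi_i\xi_i^T-\mathrm{Id}\rangle^{2k}\preceq\theta^{2k}\|P\|^{2k}$.*

*Proof:* Let $\mu$ be the law of the scores, and let $j_0=O(\gamma)$ be the least integer with $\theta^{-j_0/3}<\alpha/2$. Sets defined by at most $j_0+1$ polynomial inequalities of degree at most $4k$ have VC dimension $O_\gamma((R+1)^{4k})$. By Fact 4, for a large absolute $c_0$, we may assume that all their empirical frequencies are accurate to within
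$$\zeta=\alpha^2(2\theta^2R)^{-2k}.$$

Start with $\mathcal P_0=\mathbb R^R$. Given the convex set $\mathcal P_j$, let $\mathcal G_j=\{i\in\mathcal N_c:a_i\in\mathcal P_j\}$, and let $\nu_j$ be $\mu$ conditioned on $\mathcal P_j$. This measure is again log-concave. Suppose that some linear $\ell$ with $\mathbb E_{\nu_j}\ell^2=1$ has $|\ell(a_i)|<1/\theta$ on more than $\theta^{-1/3}|\mathcal G_j|$ members of $\mathcal G_j$. Then put $\mathcal P_{j+1}=\mathcal P_j\cap\{|\ell|<1/\theta\}$. Otherwise stop.

By Fact 1, each step multiplies $\mu(\mathcal P_j)$ by at most $\theta^{-2/3}$. For every $j\le j_0$ that is reached,
$$\alpha\theta^{-j/3}\le|\mathcal G_j|/I\le\mu(\mathcal P_j)+\zeta\le\theta^{-2j/3}+\zeta.$$
For $j<j_0$ this shows that $|\mathcal G_j|\ge\alpha^2I/2$ and $\mu(\mathcal P_j)>0$. For $j=j_0$ it would give $\zeta\ge\alpha^2\theta^{-1/3}/4$, which is false. So the process stops at some $j<j_0$.

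Put $\nu=\nu_j$ and $\xi=(\mathbb E_\nu aa^T)^{-1/2}a$. Let $\mathcal H$ consist of the members of $\mathcal G_j$ satisfying (H1). By Fact 2, this discards at most $(c_1e^{-c_2\theta}+\zeta)I\le|\mathcal G_j|/2$ indices. The size bound follows, and the stopping rule gives (H2).

For (H3), we first bound moments under $\nu$, following [17]. Let $\Phi(\xi)$ be a vector of polynomials whose coefficients are linear in $P$, and let $m_q(\Phi)=\mathbb E_\nu\|\Phi\|^{2q}$. Fact 3 is a quadratic inequality in the coefficients of a polynomial $g$. Applying it to $g=\|\Phi\|^q$ for even $q$, and using Lagrange's identity, gives
$$m_q(\Phi)\preceq m_{q/2}(\Phi)^2+\kappa q^2\,\mathbb E_\nu\|\Phi\|^{2q-2}\|\nabla\Phi\|^2.$$
Since $x^{q-1}w\le\frac12x^q+\frac12(2w)^q$ for $x,w\ge0$, we obtain
$$m_q(\Phi)\preceq2m_{q/2}(\Phi)^2+(2\kappa q^2)^qm_q(\nabla\Phi).$$

Take $\Phi_0=\langle P,\xi\xi^T-\mathrm{Id}\rangle$ and $\Phi_1=\nabla\Phi_0=2P\xi$. Then $\nabla\Phi_1=2P$ and $m_1(\Phi_1)=4\|P\|^2$. Since $\Phi_0$ has mean zero, $m_1(\Phi_0)\preceq4\kappa\|P\|^2$. Induction over powers of two, first for $\Phi_1$ and then for $\Phi_0$, yields
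$$m_k(\Phi_0)\preceq O_k(\kappa^{2k})\|P\|^{2k}.$$

To pass to the sample, let $g(\xi)=\langle T,(\xi\xi^T-\mathrm{Id})^{\otimes k}\rangle$ for an arbitrary tensor $T$. On $\mathcal H$ we have $g^2\le(2\theta^2R)^{2k}\|T\|^2$. Integrate the frequency bounds for $\mathcal P_j\cap\{g^2>\tau\}$ over $\tau$ up to this level. This gives
$$\frac1I\sum_{i\in\mathcal H}g(\xi_i)^2\le\mathbb E_\nu g^2+\|T\|^2.$$
The inequality is quadratic in $T$, so it holds in the SoS sense after substituting $T=P^{\otimes k}$. We obtain (H3) with the constant $O_k(\kappa^{2k})/\beta$, which is at most $\theta^{2k}$ by (3). $\square$

#### B.2 Running time

A zoom divides $|S|$ by at least $\theta^2$, by Chebyshev's inequality. Since $|S|\ge\beta I$ at every expanded call, each path has $O(\gamma)$ zooms.

An admissible split satisfies $|S_0|^2\le2|S_-||S_+|$. This is equivalent to
$$|S_-\cup S_0|^2+|S_0\cup S_+|^2\le|S|^2.$$
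A subtree without zooms therefore has at most $I^2$ leaves.

Each call has polynomially many zoom children. Only $O(I)$ values of $\tau$ need to be tested for each $Q$. The total time is thus polynomial.

#### B.3 Correctness

Take $\mathcal H$ from Lemma 3. We follow one path of calls along which $H=\mathcal H\cap S$ satisfies $|H|\ge|\mathcal H|/2$. In particular, $|H|\ge\beta I$.

By (H2), the $\xi_i$ with $i\in H$ span $\mathbb R^R$. Hence $\mathcal L\subset\mathcal V_S$, and $x_i=F\xi_i$ on $H$ for a matrix $F$ of rank $R$. Also by (H2), for each $u$ at least half of $H$ has $|\langle u,x_i\rangle|\ge\|F^Tu\|/\theta$. Therefore
$$\|F^Tu\|^2\le2\theta^2\operatorname{avg}_H\langle u,x_i\rangle^2\le2\theta^2\|u\|^2/\beta. \tag{8}$$
With (H1), this gives $\|x_i\|^2\le M$ on $H$. So trimming never removes a member of $H$.

If $\dim\mathcal V_S\le R+\theta^{32}$ after trimming, we are done. Otherwise we choose the next call as follows.

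*Case 1: $\|F\|_{\rm op}^2>\theta^{12}$.* Let $y(u)=\operatorname{avg}_H\langle u,x_i\rangle^2$ and $v=F^Tu$. Apply (H3) to $P=vv^T$, losing a factor of two on passing to $H$. Together with (8), this gives
$$\operatorname{avg}_H\langle u,x_i\rangle^{4k}\preceq4^k(2\theta^{2k}+1)\|v\|^{4k}\preceq(4\theta\|v\|^2)^{2k}\preceq(8\theta^3y(u))^{2k}. \tag{9}$$
Apply Lemma 2 with $q=2k$, $\Lambda=8\theta^3$, $\sigma=0$ and $\eta=\theta^{10}$, taking for $u^*$ a top left singular vector of $F$. Some listed $u$ has $y(u)\ge\theta^6/8$.

By (9) and Jensen's inequality, $y(u)\le4\theta\|F^Tu\|^2$. Hence $\|F^Tu\|\ge\theta^2$. By (H2), the zoom along $u$ loses at most $2\theta^{-1/3}|\mathcal H|$ members of $H$. We follow this zoom.

*Case 2: $\|F\|_{\rm op}^2\le\theta^{12}$.* Put $\Delta=FF^T-\mathrm{Id}$, $\sigma_0=2\theta^{26}$ and $y(Q)=\operatorname{avg}_H\langle Q,z_i\rangle^2$. Applying (H3) to $P=F^TQF$ gives
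$$\operatorname{avg}_H\langle Q,z_i-\Delta\rangle^{2k}\preceq(\sigma_0\|Q\|^2)^k. \tag{10}$$
By Jensen's inequality, $\operatorname{avg}_H\langle Q,z_i-\Delta\rangle^2\le\sigma_0\|Q\|^2$. Thus
$$\langle Q,\Delta\rangle^2\le2y(Q)+2\sigma_0\|Q\|^2,\qquad y(Q)\le2\langle Q,\Delta\rangle^2+2\sigma_0\|Q\|^2. \tag{11}$$
Combining (10) with the first of these quadratic inequalities,
$$\operatorname{avg}_H\langle Q,z_i\rangle^{2k}\preceq4^k\big[\langle Q,\Delta\rangle^{2k}+(\sigma_0\|Q\|^2)^k\big]\preceq(16y(Q))^k+(20\sigma_0\|Q\|^2)^k.$$

Let $Q^*$ be the orthogonal projector onto the complement of the range of $F$, scaled to unit norm. For every $i\in H$,
$$\langle Q^*,z_i\rangle^2=\dim\mathcal V_S-R>\theta^{32}.$$
Lemma 2 gives a listed $Q$ with $y(Q)\ge\theta^{31}/16$. By (11), it has $|\langle Q,\Delta\rangle|\ge\theta^{15}$.

By (10), Markov's inequality and (3), every unit $Q'$ satisfies
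$$\#\{i\in H:|\langle Q',z_i-\Delta\rangle|>2\theta^{14}\}\le\theta^{-2k}|H|\le\delta^2|H|. \tag{12}$$

We now show that $Q$ has an admissible threshold. The two signs are symmetric, so assume $\langle Q,\Delta\rangle\ge\theta^{15}$. By (12), at least $\delta I$ of the values $\langle Q,z_i\rangle$ exceed $\theta^{15}/2$.

These values average to zero over $S$. They are bounded in absolute value by $2M$, because $\|x_i\|^2\le M$ and $\dim\mathcal V_S=\operatorname{avg}_S\|x_i\|^2\le M$. Hence at least $|S|/(3M)\ge\delta I$ of them are below 1.

The interval $[1,\theta^{15}/2]$ contains at least $\theta/10$ disjoint closed windows of length $4\theta^{14}$. Each has $|S_-|,|S_+|\ge\delta I$. Passing a window with $|S_0|>|S_-|$ doubles the count on the left, so there are at most $\log_2(1/\delta)$ such windows. The same bound holds for windows with $|S_0|>|S_+|$. Since $\theta/10>2\log_2(1/\delta)$, some window is admissible.

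The algorithm therefore splits, possibly along another listed matrix $Q'$. The interval of radius $2\theta^{14}$ around $\langle Q',\Delta\rangle$ lies in one of the two half-lines defining the children. By (12), that child loses at most $\delta^2|\mathcal H|$ members of $H$. We follow that child.

*Total loss.* A path has at most $1/\delta$ splits, since each removes at least $\delta I$ indices. The fraction of $\mathcal H$ lost along our path is therefore at most $\delta+O(\gamma)\theta^{-1/3}<1/2$, so the invariant is maintained. Every step shrinks $S$, so the path ends. It can end only at a recorded subspace with $\dim\mathcal V_S\le R+\theta^{32}$. $\square$

### C. Proof of Claim 3

The tensors $T_r=b_r\otimes G_r$ belong to $\mathcal V^{(1)}$, so $\mathcal L\subset\mathcal W$.

*Step 1: the extra dimensions of $\mathcal W$ are spanned by low-rank matrices.* Let $E_1,E_2,\dots$ be a basis of a complement of $\mathcal L$ in $\mathcal W$. It has at most $t$ elements. Each $T\in\mathcal V^{(1)}$ has a unique expansion
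$$T=\sum_ru_r\otimes G_r+\sum_jy_j\otimes E_j. \tag{13}$$
Reduce the first two modes modulo $\mathcal Y=\operatorname{span}\{y_j\}$. The second sum vanishes, and symmetry gives $\sum_r(\bar u_r\wedge\bar b_r)\otimes c_r=0$. By (1), each $r$ satisfies $b_r\in\mathcal Y$ or $u_r\in\mathbb Rb_r+\mathcal Y$.

Let $\mathcal Y'=\mathcal Y+\operatorname{span}\{u_r:b_r\in\mathcal Y\}$. By Lemma 1, $\dim\mathcal Y'\le2t$. After subtracting a combination of the $T_r$ from $T$, the first mode lies in $\mathcal Y'$. By symmetry, so does the second. All horizontal slabs of the resulting tensor thus have rank at most $2t$.

Since $T$ was arbitrary, $\mathcal W$ is spanned by $\mathcal L$ and matrices of rank at most $2t$. Choose the $E_j$ anew to have rank at most $2t$. Let $\mathcal B_0$ and $\mathcal C_0$ be the spans of all their columns and of all their rows. Both have dimension at most $2t^2$.

*Step 2: few components interact with the extra dimensions.* Let $\mathcal C_1=\mathcal C_0+\operatorname{span}\{c_r:b_r\in\mathcal B_0\}$. By Lemma 1, $\dim\mathcal C_1\le4t^2$.

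Reduce the first two modes of (13) modulo $\mathcal B_0$, which removes the $E_j$. By (1), whenever $b_r\notin\mathcal B_0$ we can write
$$u_r=\lambda_rb_r+w_r,\qquad w_r\in\mathcal B_0,$$
with $\lambda_r$ and $w_r$ depending linearly on $T$.

Subtract the terms $\lambda_rT_r$ from $T$ and reduce the third mode modulo $\mathcal C_1$. What remains is the image of $\sum_{b_r\notin\mathcal B_0}w_r\otimes G_r$. It is symmetric and its first mode lies in $\mathcal B_0$, so its second mode also lies in $\mathcal B_0$. For every $h\in\mathbb R^J$ it follows that
$$\operatorname{rank}\sum_{b_r\notin\mathcal B_0}\langle h,w_r\rangle G_r\le\dim\mathcal B_0+\dim\mathcal C_1\le6t^2.$$

By Lemma 1, at most $6t^2$ of the coefficients are nonzero. The coefficients are bilinear in $(h,T)$, and a generic choice makes each of them nonzero unless it vanishes identically. Hence at most $6t^2$ of the maps $T\mapsto w_r$ are nonzero.

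Let $\mathcal B_1$ be spanned by $\mathcal B_0$ and the columns $b_r$ for these indices, and let $\mathcal D=\{r:b_r\in\mathcal B_1\}$. Then $|\mathcal D|\le\dim\mathcal B_1\le8t^2$. For $r\notin\mathcal D$, we have $u_r\in\mathbb Rb_r$ for every $T$.

Let $\mathcal W_0$ be spanned by the $E_j$ and the $G_r$ with $r\in\mathcal D$. All its matrices have columns in $\mathcal B_1$. We have shown that
$$\mathcal W=\mathcal W_0\oplus\bigoplus_{r\notin\mathcal D}\mathbb RG_r,\qquad\mathcal V^{(1)}=\mathcal U_0\oplus\bigoplus_{r\notin\mathcal D}\mathbb RT_r, \tag{14}$$
where $\mathcal U_0\subset\mathbb R^J\otimes\mathcal W_0$. By symmetry, $\mathcal U_0\subset\mathcal B_1\otimes\mathcal W_0$. By the minimality of $\mathcal W$, the horizontal slabs of the tensors in $\mathcal U_0$ span $\mathcal W_0$.

*Step 3: every component outside $\mathcal D$ is accepted.* Fix $r\notin\mathcal D$, and let $\phi_r$ be the coordinate of $G_r$ in (14). Then
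$$(\mathrm{Id}\otimes\phi_r)\mathcal V^{(1)}\subset\mathbb Rb_r. \tag{15}$$

Suppose that $N=b_rx^T\in\mathcal V$. Then $b_r\otimes N\in\mathcal V^{(1)}$, so $N\in\mathcal W$. No two columns of $B$ are parallel, so (15) gives $\phi_{r'}(N)=0$ for every other $r'\notin\mathcal D$. Thus $N-\phi_r(N)G_r$ lies in $\mathcal W_0$, and its columns lie in $\mathcal B_1\cap\mathbb Rb_r=\{0\}$. Therefore
$$\mathcal V\cap\{b_rx^T:x\in\mathbb R^K\}=\mathbb RG_r. \tag{16}$$

For any $Z\in\mathcal E$ and any index $r'$, including those in $\mathcal D$, the tensor $b_{r'}\otimes Z(G_{r'})$ is symmetric. Hence
$$Z(G_{r'})=b_{r'}x^T\quad\text{for some }x. \tag{17}$$
By (16) and (17), $G_r$ is an eigenvector of $Z$.

For $T\in\mathcal U_0$, the vector $(\mathrm{Id}\otimes\phi_rZ)T$ lies in $\mathcal B_1\cap\mathbb Rb_r=\{0\}$. So $\phi_rZ$ vanishes on $\mathcal W_0$. It follows that $Z$ is block diagonal with respect to (14).

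By (15), the projection $N\mapsto\phi_r(N)G_r$ belongs to $\mathcal E$. Adding a multiple of it to $Z$ moves the eigenvalue of $G_r$ and no other. This eigenvalue is therefore almost surely simple, and by (16) it is accepted.

*Step 4: the remaining components are recovered.* Let $\Pi_l$ be any accepted projection, with eigenvector $bc^T$. It is a polynomial in $Z$, so it belongs to $\mathcal E$.

If $\Pi_l(G_r)\ne0$ for some index $r$, then (17) makes $b$ parallel to $b_r$. The acceptance test then makes $bc^T$ parallel to $G_r$, so $\Pi_l(G_r)=G_r$. Thus each accepted projection either fixes or annihilates each $G_r$. In particular, spurious eigenvectors do not affect clean slabs.

Let $\mathcal D'\subset\mathcal D$ index the components that no accepted projection fixes. For the two given clean slabs, the nonzero matrices $\Pi_l(X_i)$ are exactly the $a_{ir}G_r$ with $r\notin\mathcal D'$. Moreover,
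$$\Theta(X_i)=B'D_iC'^T,\qquad\Theta(X_{i'})=B'D_{i'}C'^T,$$
where $B'$ and $C'$ hold the columns indexed by $\mathcal D'$, and $D_i,D_{i'}$ are the diagonal matrices of the corresponding scores.

Both $B'$ and $C'$ have full column rank, because $|\mathcal D'|\le8t^2$. Hence, as in [3],
$$\Theta(X_{i'})\Theta(X_i)^\dagger=B'D_{i'}D_i^{-1}B'^\dagger.$$
The nonzero eigenvalues are distinct, and their eigenvectors are the columns of $B'$. Expanding $\Theta(X_i)$ in them gives the remaining terms $a_{ir}G_r$. $\square$
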